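# Information Theoretic Clustering with Lipschitz Dual Functions: An $O((\log n)^{1/6})$-Approximation for Euclidean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters can be defined as the groups of data points that are furthest apart in Kullback–Leibler divergence, estimated in its Donsker–Varadhan dual form. Given the dual function, good clusters are found by cutting its sorted values, but this says nothing about how to choose the function. We study the joint optimization over cluster labels and all Lipschitz dual functions, with or without a bound on their range. Standard semidefinite rounding approximates this problem within $O(\sqrt{\log n})$. For $n$ Euclidean points in any dimension, we give a randomized polynomial-time algorithm with ratio $O((\log n)^{1/6})$. It applies to two clusters, with the divergence weighted by the product of their sizes, and to any number of equal-size clusters sharing one dual function. For two clusters in $\ell_1$, or in any metric of negative type, the ratio is $O((\log n)^{1/3})$. The method also approximates the spread constant of a Euclidean point set within $O((\log n)^{1/3})$. The previous ratio was $O(\log n)$, and the usual relaxation has gap $\Omega(\log n/\log\log n)$ on such inputs. Our relaxation describes the gradient and Hessian of a smoothed dual function in the space around the data.

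## 1 INTRODUCTION

Clustering is often the first analysis applied to data about which little is known, so a clustering criterion should assume little. Information theoretic criteria [Gokcay and Principe, 2002] were designed for this purpose. They need some regularization, however, because an unrestricted criterion can be indifferent to the structure of the data [Ver Steeg et al., 2014].

Garg et al. [2023] proposed to maximize the KL divergence among clusters in the dual form of Donsker and Varadhan [1975]. Their recovery theorem regularizes the objective by taking the dual function to be bounded and Lipschitz. They show that optimal clusters are intervals of the sorted dual values, and they give a guarantee for choosing the cut points greedily. That guarantee concerns a *fixed* dual function. The function itself is trained by alternating updates from random labels, with no bound relative to the joint optimum. We ask how closely an efficient algorithm can approach the joint optimum, without distributional or separation assumptions.

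This leads to a question in metric geometry: how widely can a Lipschitz function spread a finite set over the line? The largest possible variance is the *spread constant* of Alon et al. [1998], and Naor [2014] asked how well it can be approximated. The known algorithm maps the points to vectors by a semidefinite program and projects them in a Gaussian direction. It loses $O(\log n)$ in variance, or $O(\sqrt{\log n})$ in scale. Better rounding cannot help much, since the program overestimates the variance by $\Omega(\log n/\log\log n)$ even on Euclidean data [Naor, 2014].

We get past this barrier by using the *ambient space*. A Lipschitz function extends to that space and can be smoothed there, and its derivatives then obey constraints that distances among the data do not express. The Donsker–Varadhan inequality appears a second time in the analysis, where it replaces the union bound responsible for the factor $\sqrt{\log n}$.

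**Contributions** (i) For Euclidean data, we approximate the joint optimum over labels and Lipschitz dual functions within $O((\log n)^{1/6})$. This holds for the size-weighted two-cluster objective, and for $k$ equal-size clusters with no loss in $k$. (ii) For two clusters in $\ell_p$, $1\le p\le2$, the ratio is $O((\log n)^{1/(3p)})$. (iii) We approximate the spread constant of Euclidean sets within $O((\log n)^{1/3})$. To our knowledge, this is the first improvement in the exponent of $\log n$. (iv) We show that the Lasserre hierarchy for the usual formulation needs $\Omega((\log n)^{2/3}/\log\log n)$ levels to match (iii).

**Other Related Works** Dual divergences over Lipschitz classes were developed by Dupuis and Mao [2022] and Birrell et al. [2022]. Ohl et al. [2022] maximize Wasserstein distances among clusters by gradient methods. The usual relaxation of the spread constant is the maximum variance unfolding program [Sun et al., 2006]. Farhadi et al. [2020] prove that the spread constant is NP-hard to compute for weighted trees, give an approximation scheme for them, and record the general $O(\log n)$ ratio. Rabinovich [2008] and Arora et al. [2009] construct Lipschitz functions whose spread is compared with the average distance. Our benchmark is the best function for the given instance.

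Our tools include the regularization of Lasry and Lions [1986] and the matrix moment bound of Oliveira [2010] and Tropp [2012]. Discarding exceptional points and extending from the rest is the classical way to approximate Sobolev functions by Lipschitz ones [Hajłasz, 1996, Ambrosio et al., 2018]. The information cost of our smoothing parallels the exponent of Euclidean locality-sensitive hashing [Andoni and Indyk, 2006]. What is new is the second-order relaxation and the pointwise inequality that rounds it (Theorem 4).

## 2 OUR APPROACH

Let $\rho$ be a metric on $n\ge2$ data points, let $b\in(0,\infty]$, and put $\rho_b=\min\{\rho,b\}$. The dual functions are

$$\mathcal F=\{f\in\mathbb R^n:\ |f_i-f_j|\le\rho_b(i,j)\text{ for all }i,j\}.$$

These are the 1-Lipschitz functions whose range has length at most $b$. Any other Lipschitz constant can be absorbed into $\rho$. The dual estimate of the divergence between clusters $A$ and $B$ is

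$$D_f(A\|B)=\frac1{|A|}\sum_{i\in A}f_i-\log\frac1{|B|}\sum_{i\in B}e^{f_i}.$$

For a partition into two nonempty clusters and $f,g\in\mathcal F$, define

$$J=\frac{4|A||B|}{n^2}\big[D_f(A\|B)+D_g(B\|A)\big].\tag{1}$$

For equal sizes this is objective (4) of Garg et al. [2023]. The prefactor lets partitions of all sizes compete without favoring single outliers. When $k\ge2$ divides $n$, we also consider the objective of their Theorems 4 and 5, restricted to clusters $C_1,\dots,C_k$ of equal size:

$$J_k=\sum_{l=1}^{k-1}D_f(C_{l+1}\cup\dots\cup C_k\,\|\,C_l).\tag{2}$$

Let $\mathrm{OPT}$ and $\mathrm{OPT}_k$ be the maxima of (1) and (2) over both the clusters and the dual functions.

Throughout, $c$ and $C$ denote positive absolute constants. We treat real arithmetic, Gaussian sampling and one-dimensional Gaussian integrals as exact. Convex programs need only be solved within a factor of 2. All proofs are in Appendix A.

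**Theorem 1** *Let $1\le p\le2$. Suppose that $\rho(i,j)^{p/2}=|x_i-x_j|$ for points $x_i$ in Euclidean $\mathbb R^d$, and put $d_*=\min\{d,\log_2n\}$. A randomized polynomial-time algorithm finds, with probability at least $0.9$:*

*(a) two clusters whose sizes differ by at most one, and dual functions in $\mathcal F$, with*
$$J\ge c\,d_*^{-1/(3p)}\,\mathrm{OPT};$$

*(b) if $p=2$ and $k\ge2$ divides $n$, $k$ clusters of equal size and a dual function in $\mathcal F$, with*
$$J_k\ge c\,d_*^{-1/6}\,\mathrm{OPT}_k.$$

Every finite subset of $\ell_p$ satisfies the hypothesis [Schoenberg, 1938], and the $x_i$ can be computed from the distances. The case $p=1$ is exactly the class of metrics of negative type. The case $p=2$ includes all distances induced by positive definite kernels.

**From divergence to spread in the dual space** We first eliminate the labels. For $y\in\mathbb R^n$, let $\bar y$ be its mean and $\operatorname{med}y$ its $\lceil n/2\rceil$-th smallest entry. Write $\|y\|_q=(\frac1n\sum_i|y_i|^q)^{1/q}$. Let $T_m(y)$ be the mean of the $mn/k$ largest values of $|y_i|$, and define the norm

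$$N_k(y)=\sum_{m=1}^{k-1}T_m(y).$$

**Theorem 2** *The following hold in every metric.*

*(a) $\mathrm{OPT}\le8\max_{f\in\mathcal F}\|f-\operatorname{med}f\|_1$. Conversely, let $q\ge1$ and suppose $|\psi_i-\psi_j|^q\le\rho_b(i,j)$ for all $i,j$. Let $A$ consist of the $\lfloor n/2\rfloor$ points with the largest values of $\psi$, and let $B$ be the rest. Then the dual functions $\rho_b(\cdot,B)$ and $\rho_b(\cdot,A)$ give $J\ge\frac43\|\psi-\operatorname{med}\psi\|_q^q$.*

*(b) $\mathrm{OPT}_k\le3\max_{f\in\mathcal F}N_k(f-\bar f)$. Conversely, let $f\in\mathcal F$. Then one of $(f-\operatorname{med}f)^+$ and $(\operatorname{med}f-f)^+$, with its sorted values cut into $k$ equal parts, gives $J_k\ge\frac18N_k(f-\operatorname{med}f)$.*

It remains to find a Lipschitz function that is large in a given norm.

**A second-order relaxation** Let $\rho(i,j)=|x_i-x_j|$ with $x_i\in\mathbb R^d$, and put

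$$K=d^{1/6},\qquad\delta_{ij}=x_j-x_i.$$

We make the following construction separately for each scale $R$ in $\mathcal R=\{K|\delta_{ij}|:i\ne j\}$. Let $E_R=\{(i,j):K|\delta_{ij}|\le R\}$, including the pairs with $i=j$. Let $\gamma_x$ be the Gaussian density with mean $x$ and covariance $(R^2/d)I$. For $(i,j)\in E_R$, smear the segment from $x_i$ to $x_j$ into the density

$$\nu_{ij}=\int_0^12(1-s)\,\gamma_{x_i+s\delta_{ij}}\,ds.$$

Let $\mu$ be the average of these densities. Draw $Q=700n^7$ independent points $z_t$ from $\mu$, and define the importance weights

$$a_{ij}(t)=\frac{\nu_{ij}(z_t)}{Q\,\mu(z_t)}.$$

A solution of the relaxation is a centered, jointly Gaussian family of random variables. It contains scalars $F_1,\dots,F_n$, which stand for the values of the dual function. At each scale it also contains scalars $U_i$, vectors $G_i\in\mathbb R^d$, and symmetric $d\times d$ matrices $H_t$. These stand for the value and gradient of a smoothed dual function at $x_i$, and for $R$ times a Hessian at $z_t$. The values must satisfy

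$$\sum_iF_i=0,\qquad\mathbb E(F_i-F_j)^2\le\rho_b(i,j)^2.\tag{3}$$

At each scale we require

$$\mathbb E(F_i-U_i)^2\le4R^2,\qquad\mathbb E|G_i|^2\le1,\qquad\mathbb EH_t^2\preceq I.\tag{4}$$

Finally, Taylor's formula must hold approximately for each $(i,j)\in E_R$:

$$\mathbb Ee_{ij}^2\le\frac{R^2}n,\qquad e_{ij}:=U_j-U_i-\langle G_i,\delta_{ij}\rangle-\frac1{2R}\sum_ta_{ij}(t)\,\delta_{ij}^\top H_t\delta_{ij}.\tag{5}$$

These are linear or semidefinite constraints on a covariance matrix of polynomial size. The usual relaxation consists of (3) alone. Write $r_i=(\mathbb EF_i^2)^{1/2}$.

**Theorem 3** *Fix $f\in\mathcal F$. With probability at least $0.99$ over the sampled points, there is a feasible solution with $r_i=|f_i-\bar f|$ for all $i$, and for all $R\in\mathcal R$ and $(i,j)\in E_R$,*

$$\sum_ta_{ij}(t)\le2,\qquad\sum_ta_{ij}(t)\log^+\frac{a_{ij}(t)}{a_{ii}(t)}\le3K^4.\tag{6}$$

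**One random variable controls all neighbors of a point** A sample of $(F_i)$ need not be Lipschitz. The central step shows that its large increments can be blamed on individual points.

**Theorem 4** *Assume (6), and take any feasible solution. For every $R>0$ there are nonnegative random variables $M_i(R)$, computable from the Gaussian family, such that $\mathbb EM_i(R)\le9$ and*

$$|F_i-F_j|\le R\,\big(M_i(R)+M_j(R)\big)\quad\text{whenever }|x_i-x_j|\le R/d^{1/6}.$$

The exponent arises as follows. Across a pair at distance $R/K$, the Hessian term has typical size $R/K^2$. The smeared segment is within KL divergence $O(d/K^2)$ of a Gaussian that depends only on the endpoint $x_i$. Choosing the worst segment at $x_i$ therefore inflates this term by only $O(\sqrt d/K)$. The product is $O(R)$ when $K^3=\sqrt d$.

**Rounding to a dual function** The algorithm samples the Gaussian family and discards the points at which $|F_i|$ or $M_i$ is unusually large. It then extends the remaining values to a Lipschitz function.

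**Theorem 5** *Let $\rho$ be the Euclidean metric on $n$ points in $\mathbb R^d$, and let $N$ be $\|\cdot\|_q$ with $1\le q\le2$, or $N_k$. A randomized polynomial-time algorithm finds $f\in\mathcal F$ with $\max f-\min f\le Cb\,d_*^{-1/6}$ such that, with probability at least $0.9$,*

$$\min_{\beta\in\mathbb R}N(f-\beta)\ \ge\ c\,d_*^{-1/6}\max_{g\in\mathcal F}N(g-\bar g).$$

*In particular, taking $q=2$ and $b=\infty$ approximates the spread constant of a Euclidean set within $O(d_*^{1/3})$.*

Theorem 1 follows from Theorems 2 and 5. We also obtain a bicriteria algorithm for finding two large, well-separated groups, with no condition on the remaining points.

**Corollary 6** *Under the hypothesis of Theorem 1, suppose we are given $\Delta$ such that some two sets of at least $\alpha n$ points are at distance at least $\Delta$. With probability at least $0.9$, we can find in polynomial time two sets of at least $c\alpha n$ points at distance at least $c\,\alpha^{2/p}\Delta/d_*^{1/(3p)}$.*

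## 3 COMPARATIVE ANALYSIS

We report no experiments. Our comparison is with the generic way of strengthening the usual relaxation of the spread constant.

Level $\kappa$ of the Lasserre hierarchy maximizes $\tilde{\mathbb E}\|f-\bar f\|_2^2$ over linear functionals $\tilde{\mathbb E}$ on polynomials in $f$ of degree at most $2\kappa$. It requires $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}P^2\ge0$ for $\deg P\le\kappa$, and

$$\tilde{\mathbb E}\big[(\rho(i,j)^2-(f_i-f_j)^2)P^2\big]\ge0\quad\text{for }\deg P\le\kappa-1.$$

Level 1 is the usual relaxation, for which the following bound is due to Naor [2014].

**Proposition 7** *For infinitely many $n$ there is an $n$-point Euclidean set on which level $\kappa$ overestimates the spread constant by a factor $\Omega(\log n/(\kappa\log\log n))$, for every $\kappa\ge1$.*

Matching Theorem 5 in this way thus takes $\Omega((\log n)^{2/3}/\log\log n)$ levels, and hence a program of superpolynomial size.

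## 4 CONCLUSIONS

On Euclidean data, objectives (1) and (2) can be optimized jointly over labels and Lipschitz dual functions within $O((\log n)^{1/6})$. The improvement comes from constraining the dual function in the space between the data points.

We do not show that the exponent $1/6$ is optimal, and we obtain no improvement for arbitrary metrics. The running time is a polynomial of high degree, and the result does not analyze the training of neural dual functions. Whether Euclidean data admit a constant-factor approximation is left open.

## A PROOFS

We use three published results.

**Fact A** [Lasry and Lions, 1986]. Let $f:\mathbb R^d\to\mathbb R$ be bounded and 1-Lipschitz, and let $R>0$. Then

$$h(x)=\sup_y\inf_z\Big[f(z)+\frac{|z-y|^2}{4R}-\frac{|y-x|^2}{2R}\Big]$$

is 1-Lipschitz, satisfies $f-R\le h\le f$, and has a $(1/R)$-Lipschitz gradient.

**Fact B** [Oliveira, 2010, Tropp, 2012]. A symmetric $d\times d$ matrix $H$ with centered, jointly Gaussian entries satisfies $\mathbb E\operatorname{tr}e^{\lambda H}\le\operatorname{tr}\exp(\frac{\lambda^2}2\mathbb EH^2)$ for all real $\lambda$. Hence, if $\mathbb EH^2\preceq I$ and $\lambda\ge0$, its operator norm satisfies $\mathbb Ee^{\lambda\|H\|}\le2d\,e^{\lambda^2/2}$.

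**Fact C** [Johnson and Lindenstrauss, 1984]. In randomized polynomial time, $n$ Euclidean points can be mapped into dimension $\Theta(\log n)$ so that every distance is multiplied by a factor in $[1/2,1]$.

### A.1 Proof of Theorem 2

(a) By Jensen's inequality, $D_f(A\|B)$ is at most the mean of $f$ on $A$ minus its mean on $B$. So for every $\beta$,

$$\frac{|A||B|}{n^2}D_f(A\|B)\le\frac{|B|}{n^2}\sum_{i\in A}(f_i-\beta)-\frac{|A|}{n^2}\sum_{i\in B}(f_i-\beta)\le\|f-\beta\|_1.$$

Applying this to both terms of (1) gives the upper bound.

For the converse, assume $\operatorname{med}\psi=0$, so that $\psi\ge0$ on $A$ and $\psi\le0$ on $B$. The function $f=\rho_b(\cdot,B)$ lies in $\mathcal F$, vanishes on $B$, and is at least $|\psi|^q$ on $A$. Thus $D_f(A\|B)$ is at least the mean of $|\psi|^q$ on $A$. The same holds with $A$ and $B$ exchanged. Since $|A|,|B|\ge n/3$, we get $J\ge\frac43\|\psi\|_q^q$.

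(b) Let $y=f-\bar f$. By Jensen's inequality, term $l$ of (2) is at most $T_{k-l}(y)$ plus the mean of $|y|$ on $C_l$. Each $T_m(y)$ is at least $\|y\|_1$, so

$$J_k\le N_k(y)+k\|y\|_1\le3N_k(y).$$

For the converse, let $g$ be either of the two functions in the statement. It lies in $\mathcal F$, is nonnegative, and has at most $n/2$ nonzero entries. Form the clusters in increasing order of $g$. Let $\mu_m$ be the mean of $g$ on the $m$-th cluster from the top, and let $t_m$ be its maximum on the cluster just below. Then

$$J_k\ge\sum_{m=1}^{k-1}\big(T_m(g)-t_m\big),\qquad t_m\le\mu_m\le T_m(g).$$

For the $\lfloor k/2\rfloor\ge k/3$ indices $m\ge k/2$ we have $t_m=0$. Hence $J_k\ge\frac k3T_{k-1}(g)$. Using $t_m\le\mu_m$ for all $m$ instead gives $J_k\ge N_k(g)-(k-1)T_{k-1}(g)$. Together these yield $N_k(g)\le4J_k$. By the triangle inequality, one of the two choices has $N_k(g)\ge\frac12N_k(f-\operatorname{med}f)$. ∎

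### A.2 Proof of Theorem 3

Fix $R$ and $(i,j)\in E_R$. Since $\nu_{ij}\le n^2\mu$, for any square-integrable $\phi$,

$$\sum_ta_{ij}(t)\phi(z_t)\ \text{ has mean }\int\phi\,\nu_{ij}\ \text{ and variance at most }\frac{n^2}Q\int\phi^2\nu_{ij}.\tag{7}$$

*The weights.* Taking $\phi=1$ and using Chebyshev's inequality, the first bound in (6) fails with probability at most $n^2/Q$.

For the second bound, note that $\nu_{ii}=\gamma_{x_i}$. By convexity,

$$\int\frac{\nu_{ij}^2}{\nu_{ii}}\le\max_{0\le s\le1}\int\frac{\gamma_{x_i+s\delta_{ij}}^2}{\gamma_{x_i}}=\exp\Big(\frac{d|\delta_{ij}|^2}{R^2}\Big)\le e^{d/K^2}=e^{K^4}.$$

Let $\phi=\log^+(\nu_{ij}/\nu_{ii})$. By Markov's inequality, $\phi$ exceeds $K^4+u$ with $\nu_{ij}$-probability at most $e^{-u}$, for every $u\ge0$. Hence $\int\phi\,\nu_{ij}\le2K^4$ and $\int\phi^2\nu_{ij}\le5K^8$. By (7), the second bound in (6) fails with probability at most $5n^2/Q$.

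*The solution.* Assume $\bar f=0$, and extend $f$ to a bounded 1-Lipschitz function on $\mathbb R^d$ [McShane, 1934]. Take $h$ from Fact A and put $u(x)=\int h\,\gamma_x$. The Gaussian displacement has mean length at most $R$, so

$$|u-f|\le2R,\qquad|\nabla u|\le1.$$

Since $\nabla h$ is Lipschitz, $\nabla^2h$ exists almost everywhere, is symmetric with norm at most $1/R$, and satisfies $\nabla^2u(x)=\int\nabla^2h\,\gamma_x$. Taylor's formula gives

$$u(x_j)-u(x_i)-\langle\nabla u(x_i),\delta_{ij}\rangle=\frac12\int\delta_{ij}^\top\nabla^2h(z)\,\delta_{ij}\ \nu_{ij}(z)\,dz.\tag{8}$$

Let $\xi$ be a single standard Gaussian, shared by all scales, and set

$$F_i=\xi f_i,\qquad U_i=\xi u(x_i),\qquad G_i=\xi\nabla u(x_i),\qquad H_t=\xi R\,\nabla^2h(z_t).$$

Constraints (3) and (4) hold, and $r_i=|f_i|$. By (8), $e_{ij}$ is $\pm\xi$ times the sampling error in (7) for $\phi=\frac12\delta_{ij}^\top\nabla^2h\,\delta_{ij}$. Since $|\phi|\le R$, constraint (5) fails with probability at most $n^3/Q$.

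There are at most $n^4$ triples $(R,i,j)$. The total failure probability is therefore at most $7n^7/Q=0.01$. ∎

### A.3 Proof of Theorem 4

It suffices to treat $R\in\mathcal R$. For any other $R$, use the variables of the largest scale in $\mathcal R$ below $R$, which covers the same pairs. If there is no such scale, only pairs with $i=j$ qualify, and we take $M_i(R)=0$.

Put $Z=2d\,e^{K^4/2}$ and

$$W_i=\frac1Z\sum_ta_{ii}(t)\,e^{K^2\|H_t\|}.$$

By (4), (6) and Fact B with $\lambda=K^2$, we have $\mathbb EW_i\le2$. Also, $\log(2d)=\log2+\frac32\log K^4\le\frac32K^4$, so $\log Z\le2K^4$.

For $a,a'>0$ and real $y$, we have

$$ay\le a\log(a/a')-a+a'e^y\le a\log^+(a/a')+a'e^y.$$

This is the scalar inequality underlying the Donsker–Varadhan formula. Apply it with $a=a_{ij}(t)$, $a'=a_{ii}(t)$ and $y=K^2\|H_t\|-\log Z$, and sum over $t$. By (6),

$$K^2\sum_ta_{ij}(t)\|H_t\|\le3K^4+2\log Z+W_i\le7K^4+W_i.$$

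The right side does not depend on $j$. Since $|\delta_{ij}|\le R/K$ and $K\ge1$,

$$\Big|\frac1{2R}\sum_ta_{ij}(t)\,\delta_{ij}^\top H_t\delta_{ij}\Big|\le\frac R{2K^4}(7K^4+W_i)\le R\,\frac{7+W_i}2.\tag{9}$$

Define

$$M_i(R)=\frac{|F_i-U_i|}R+|G_i|+\frac1R\Big(\sum_{j:(i,j)\in E_R}e_{ij}^2\Big)^{1/2}+\frac{7+W_i}2.$$

By (4) and (5), $\mathbb EM_i(R)\le2+1+1+\frac92\le9$. For $(i,j)\in E_R$, the definition of $e_{ij}$ and (9) give

$$|F_i-F_j|\le|F_i-U_i|+|F_j-U_j|+|G_i||\delta_{ij}|+|e_{ij}|+R\,\frac{7+W_i}2.$$

The right side is at most $R(M_i(R)+M_j(R))$. ∎

### A.4 Proof of Theorem 5

If $d>\log_2n$, first apply Fact C. Every dual function for the new points is a dual function for the old ones, and half of every old dual function is a new one. At the cost of a factor of 2, we may therefore assume $K=\Theta(d_*^{1/6})$.

Let $S=\max_{g\in\mathcal F}N(g-\bar g)$. Fix a maximizer before sampling, and condition on the event of Theorem 3 for it. Then (6) holds, and some feasible solution has $N(r)\ge S$.

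*Step 1: finding a solution with $N(r)\ge S/12$.* For $N=\|\cdot\|_q$, maximize $\sum_i(r_i^2)^{q/2}$, which is concave in the covariance matrix.

For $N=N_k$, let $r^*$ be the decreasing rearrangement of $r$. Then

$$N_k(r)=\frac kn\sum_iw_ir_i^*,\qquad w_i=\sum_{m=\lceil ik/n\rceil}^{k-1}\frac1m.$$

The weights are nonincreasing and have mean $(k-1)/k\ge1/2$. For $i\le l$, we have $w_i\le w_l+1+\log(l/i)$. Also, $\frac1l\sum_{i\le l}\log^2(l/i)\le\int_0^1\log^2x\,dx=2$. Therefore

$$\Big(\frac1l\sum_{i\le l}w_i^2\Big)^{1/2}\le w_l+1+\sqrt2\le\frac6l\sum_{i\le l}w_i.\tag{10}$$

For a doubly stochastic matrix $\Pi$, put $w_i'=(\sum_j\Pi_{ij}w_j^2)^{1/2}$. We maximize $\sum_ir_iw_i'$ jointly over $\Pi$ and the feasible solutions. Each term is the geometric mean of two nonnegative linear functions, so the objective is concave.

A suitable permutation matrix gives the value $\sum_iw_ir_i^*$. For any $\Pi$, Cauchy–Schwarz and (10) show that any $l$ entries of $w'$ sum to at most

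$$\Big(l\sum_{i\le l}w_i^2\Big)^{1/2}\le6\sum_{i\le l}w_i.$$

Summation by parts then gives $\sum_ir_iw_i'\le6\sum_iw_ir_i^*$. Solving the program within a factor of 2 thus yields $N(r)\ge S/12$.

*Step 2: discarding exceptional points.* Put $\theta=2^{-16}$ and $\Lambda=20K/\theta$, and sample the Gaussian family. If $r_i>0$, let $R_i$ be the least number of the form $2^m$, $m\in\mathbb Z$, that is at least $\theta r_i$. Call $i$ *good* if

$$|F_i|\le10r_i,\qquad M_i(R_i)\le900,\qquad M_i(2R_i)\le900.$$

If $r_i=0$, then $F_i=0$ and we call $i$ good. By Theorem 4 and the inequalities of Chebyshev and Markov, each point is good with probability at least $0.97$.

We claim that any two good points satisfy

$$|F_i-F_j|\le\Lambda|\delta_{ij}|+\frac{r_i+r_j}{16}.\tag{11}$$

Suppose $r_i\ge r_j$. If $K|\delta_{ij}|\ge\theta r_i$, then $|F_i-F_j|\le20r_i\le\Lambda|\delta_{ij}|$. Otherwise, (3) gives $r_j\ge r_i-|\delta_{ij}|\ge r_i/2>0$, so $R_i\in\{R_j,2R_j\}$. Since $K|\delta_{ij}|\le R_i$, Theorem 4 at scale $R_i$ gives

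$$|F_i-F_j|\le1800R_i\le3600\,\theta r_i\le r_i/16.$$

This proves (11).

*Step 3: extending to all points.* Define

$$\varphi_i=\min_{j\text{ good}}\Big(F_j+\frac{r_j}{16}+\Lambda|\delta_{ij}|\Big),$$

with $\varphi=0$ if no point is good. This function is $\Lambda$-Lipschitz. By (11), $|\varphi_i-F_i|\le r_i/16$ at every good point.

Let $v_{ij}=(\mathbb E(F_i-F_j)^2)^{1/2}$ and $v_i=\frac1n\sum_jv_{ij}$. Since $F_i=\frac1n\sum_j(F_i-F_j)$, we have $r_i\le v_i\le b$. Truncating $\varphi$ to $[-11b,11b]$ therefore changes no value at a good point. After this truncation, put $f=\varphi/\Lambda$. Then $f\in\mathcal F$, and its range has length at most $22b/\Lambda$.

*Step 4: the spread survives.* A standard Gaussian has absolute value at least $1/2$ with probability greater than $0.61$. So, with probability at least $1/2$, both $i$ and $j$ are good and $|F_i-F_j|\ge v_{ij}/2$. It follows that

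$$\mathbb E|\varphi_i-\varphi_j|\ge\frac{v_{ij}}4-\frac{r_i+r_j}{16}.$$

Since $r_j\le r_i+v_{ij}$ and $r_i\le v_i$, the mean of $r_i+r_j$ over $j$ is at most $3v_i$. Writing $s_i=\frac1n\sum_j|f_i-f_j|$, we obtain

$$\mathbb Es_i\ge\frac{v_i}{16\Lambda}\ge\frac{r_i}{16\Lambda}.$$

The norm $N$ is convex and is monotone on nonnegative vectors. Hence $\mathbb EN(s)\ge\eta S$, where $\eta=1/(192\Lambda)$.

For every $\beta$ we have $s_i\le|f_i-\beta|+\|f-\beta\|_1$. Since $N$ is invariant under permutations, replacing the entries of a vector by their mean cannot increase it. Thus

$$N(s)\le2\min_\beta N(f-\beta)\le2S.$$

One trial therefore has $N(s)\ge\eta S/2$ with probability at least $\eta/4$. Repeat Steps 2 and 3 independently $O(K)$ times, and keep the function with the largest $N(s)$. With probability at least $0.99$, it satisfies $\min_\beta N(f-\beta)\ge\eta S/4$. ∎

### A.5 Proofs of Theorem 1 and Corollary 6

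Part (b) of Theorem 1 follows from Theorem 5 with $N=N_k$ and Theorem 2(b).

For part (a), put $q=2/p\in[1,2]$. Let $\mathcal F'$ be the class of dual functions for the Euclidean metric $\rho^{1/q}$ and the bound $b^{1/q}$. By Theorem 2(a), some $f\in\mathcal F$ has $\operatorname{med}f=0$ and $\|f\|_1\ge\mathrm{OPT}/8$. Apply the standard power map

$$g_i=\tfrac12\operatorname{sgn}(f_i)\,|f_i|^{1/q}.$$

Then $|g_i-g_j|\le|f_i-f_j|^{1/q}$, so $g\in\mathcal F'$. Also $\operatorname{med}g=0$ and $\|g\|_q^q\ge\|f\|_1/4$. At least half of the entries of $g$ differ from $\bar g$ by at least $|\bar g|$. Hence $|\bar g|\le2\|g-\bar g\|_q$, and $\|g\|_q\le3\|g-\bar g\|_q$.

Theorem 5 therefore finds $\psi\in\mathcal F'$ with

$$\|\psi-\operatorname{med}\psi\|_q^q\ge c\,d_*^{-q/6}\,\mathrm{OPT}.$$

Membership in $\mathcal F'$ means that $|\psi_i-\psi_j|^q\le\rho_b(i,j)$. Since $q/6=1/(3p)$, Theorem 2(a) completes the proof. ∎

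For Corollary 6, use the Euclidean metric $\rho^{p/2}$ and the bound $b=\Delta^{p/2}$. The distance to one of the two given sets, truncated at $b$, is a dual function $g$ with $\|g-\bar g\|_1\ge\alpha b$. Put $b'=b\,d_*^{-1/6}$. After a shift to median zero, the output of Theorem 5 satisfies

$$\|f\|_1\ge c\alpha b',\qquad\max_i|f_i|\le Cb'.$$

So at least a fraction $c\alpha/(2C)$ of the points have $|f_i|\ge c\alpha b'/2$. At least half of these have the same sign, say positive. They are at Euclidean distance at least $c\alpha b'/2$ from $\{f\le0\}$, which contains at least $n/2$ points. Raising this distance to the power $2/p$ gives the claim. ∎

### A.6 Proof of Proposition 7

Take an integer $L\ge2$, let $d=L^2$, and consider the grid $\{1,\dots,L\}^d$. Then $n=L^d$, so $d=\Theta(\log n/\log\log n)$.

Extend any 1-Lipschitz function on the grid to $\mathbb R^d$. A uniform grid point plus an independent uniform vector in $[-\frac12,\frac12]^d$ is uniform on a cube of side $L$. By the Poincaré inequality, the function has standard deviation at most $L/\pi$ on that cube. Removing the added vector changes the standard deviation by at most $\sqrt{d/12}=L/\sqrt{12}$. The spread constant is therefore at most $L^2$.

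Now let $\tilde{\mathbb E}$ be the true expectation for $f_i=\langle g,x_i\rangle/(2\sqrt\kappa)$, where $g$ is a standard Gaussian vector. For a pair $i\ne j$, put $\xi=\langle g,\delta_{ij}\rangle/|\delta_{ij}|$. The constraint for this pair reads

$$\mathbb E\,\xi^2P^2\le4\kappa\,\mathbb EP^2,$$

where $P$ has degree at most $\kappa-1$ in $g$. To verify it, condition on the part of $g$ orthogonal to $\delta_{ij}$, and expand $P$ in the orthonormal Hermite polynomials $h_m(\xi)$. The recurrence $\xi h_m=\sqrt{m+1}\,h_{m+1}+\sqrt m\,h_{m-1}$ shows that multiplication by $\xi$ increases the $L^2$ norm of $P$ by a factor of at most $2\sqrt\kappa$.

Thus $\tilde{\mathbb E}$ is feasible. Its value is $d(L^2-1)/(48\kappa)\ge dL^2/(64\kappa)$, so the gap is at least $d/(64\kappa)$. ∎
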